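# A Quasi-PTAS for Stochastic Online Unsplittable Flow on Line Graphs with Quasi-Polynomial Requirements, and a Matching Gap-ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Unsplittable Flow Problem (UFP) on a line when the demands are generated by a known Markov chain. The demands arrive in order of their left end-points, reveal all their parameters on arrival, and must be accepted or rejected at once. We compute a randomized policy that earns a $1-\varepsilon$ fraction of the expected profit of the best online policy and never violates a capacity. The running time is $N^{O(\varepsilon^{-4}\log\Delta)}$, where $N$ is the input length and $\Delta\ge2$ bounds the ratio between resource requirements. This gives a PTAS when $\Delta$ is bounded and a quasi-PTAS when $\Delta$ is quasi-polynomial. Edge capacities are arbitrary.

For offline UFP, the quasi-polynomial running time and the bound on the requirements are both known to be unnecessary. We show that both become necessary as soon as a *single* demand is random. With unrestricted requirements the problem is APX-hard. With polynomially bounded capacities and requirements, our running time of $N^{O(\log N)}$ for small fixed $\varepsilon$ is optimal under Gap-ETH, up to the constant in the exponent. If capacities may be exceeded by a factor $1+\varepsilon$, polynomial time suffices for all requirements.

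**Keywords:** unsplittable flow, admission control, stochastic optimization, approximation scheme, hardness of approximation

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

An instance of UFP on a line consists of edges $1,\dots,m$, numbered from left to right, with positive integer capacities $c_e$, and $n$ demands $(s_i,t_i,\rho_i,w_i)$. Demand $i$ *spans* the edges $s_i,\dots,t_i$, requires a positive integer amount $\rho_i$ of the resource on each of them, and has rational profit $w_i\ge0$. A set of demands is *feasible* if it respects every capacity.

In the usual applications the line is a time axis and the demands are calls, jobs or rentals. The operator of such a system seldom knows the demands in advance. It has a forecast, and it must answer each request when the request appears.

We therefore study *stochastic online UFP*. The input lists the capacities, finite state sets $\Omega_1,\dots,\Omega_n$, and the rational initial and transition probabilities of a Markov chain $\omega_1,\dots,\omega_n$ with $\omega_i\in\Omega_i$. Every state carries a demand, and demand $i$ is the one carried by $\omega_i$. We require $s_1\le\dots\le s_n$ on every trajectory.

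A *policy* accepts or rejects demand $i$ irrevocably after seeing $\omega_1,\dots,\omega_i$, and must always keep the accepted set feasible. Its decisions do not affect the chain. We write $\mathrm{OPT}$ for the largest expected profit of any policy.

The model includes independent arrivals, and it is ordinary UFP when every $\Omega_i$ is a singleton. We let $N$ be the input length, $L$ the largest capacity or requirement, and $\Delta:=\max\{2,\rho_{\max}/\rho_{\min}\}$.

### 1.2 Background and Prior Work

Bansal, Chakrabarti, Epstein and Schieber [6] gave a quasi-PTAS for offline UFP on a line with quasi-polynomial $L$. They did not need the *no-bottleneck assumption* $\rho_{\max}\le c_{\min}$. Batra et al. [7] removed the bound on $L$. A series of polynomial time algorithms, including [9, 4, 16, 15], ended with the PTAS of Grandoni, Mömke and Wiese [14]. Wiese [26] showed that the problem is W[1]-hard in the size of the solution.

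Stochastic versions are studied under the name of *reusable resources*, typically with independent arrivals and a capacity that does not change over time. For unit requirements, a ratio of $1/2$ is known [24], as are ratios that tend to 1 as the capacity grows (see [20] for the stationary case). For arbitrary requirements, Aminian, Niazadeh and Nuti [3] obtain a ratio of $1/4$. Some of this work uses stronger benchmarks than ours, or allows durations that are unknown at admission, which we do not. For Markovian arrivals and unit requirements, Jiang [19] obtains a ratio of $1/(1+d)$ when a request uses at most $d$ resources. On a line, $d$ can be as large as $m$.

Approximation schemes against the best online policy are known for some other constraints, with independent arrivals. Li and Yuan [21] treat a single knapsack with $1+\varepsilon$ times its capacity. Anari et al. [5] and DeHaan and Pashkovich [10] treat classes of laminar matroids. For bipartite matching [23] and graphic matroids [10], some constant ratio is PSPACE-hard to achieve. We know of no earlier approximation scheme for stochastic online UFP, and of no result excluding a PTAS for it.

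### 1.3 Our Work

We prove the following.

**Main Theorem.**

1. *For every $\varepsilon\in(0,1)$, one can compute in deterministic time $N^{O(\varepsilon^{-4}\log\Delta)}$ an estimate of $\mathrm{OPT}$ within a factor $1\pm\varepsilon$, and a randomized policy with expected profit at least $(1-\varepsilon)\mathrm{OPT}$. The policy runs within the same time bound.*
2. *There is an $\varepsilon_0>0$ for which the following hold, even if only one demand is random. Estimating $\mathrm{OPT}$ within $1\pm\varepsilon_0$ is NP-hard. For every constant $\kappa\ge1$, it cannot be done in time $2^{o(\log^{\kappa+1}N)}$ on instances with $\log L=O(\log^\kappa N)$, unless Gap-ETH fails. For $\kappa=1$, it cannot be done in polynomial time unless ETH fails.*

On instances with $\log L=O(\log^\kappa N)$, the first part takes time $2^{O(\log^{\kappa+1}N)}$, so the two parts match. Thus the guarantee of [6] for lines extends to stochastic arrivals, whereas the improvements of [7] and [14] do not, under the stated hypotheses. We also give a polynomial time scheme for all $\Delta$ that uses capacities $(1+\varepsilon)c_e$ (Theorem 4.4).

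**Our Techniques and Comparison with Earlier Work:** The algorithm of [6] guesses the approximate shape of the *pile* of demands that an optimal solution routes across the middle edge. It pays for the approximation by discarding demands chosen with hindsight. A policy can do neither of these things.

The accepted demands that are still running do form a pile, and we maintain a summary of it with $O_\varepsilon(\log\Delta\log N)$ bits. In each size class we store exactly the few demands that end last. The others are replaced by random tokens and stored in small trees. We then solve the decision process on summaries by backward induction. To compare the result with $\mathrm{OPT}$, we thin an optimal policy online so that it leaves spare capacity wherever the summary is inexact.

Several ingredients come from earlier work. Coarsening a profile by chance moves and solving the resulting game is the approach of [14, 15] to the offline problem. Creating slack by dropping demands appears in [6, 7, 16], and grouping by bottleneck capacity in [9, 16]. Our trees are a trimmed, unit-weight form of the q-digest [25], in the eager version and with the compact encoding of Gupta, Singhal and Wu [17]. The martingale analysis of sampling against an adaptive stream follows Ben-Eliezer and Yogev [8].

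For the lower bound, we make the policy write an assignment into the end-points of a pile, one value per scale. The single random demand then selects four values to be checked. Obtaining quasi-polynomial lower bounds from large blocks of a formula is familiar from [1], and encoding choices in requirements is used in [26].

Sections 2 to 4 develop the algorithm. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2. PRELIMINARIES

Logarithms are binary, and $[k]:=\{1,\dots,k\}$. Throughout, $\delta\le1/100$ and $1/\delta$ is an integer. For a set $S$ of demands, $\rho(S)$ and $w(S)$ denote its total requirement and profit, and
$$S^e:=\{i\in S: t_i\ge e\}.$$
Suppose that all of $S$ arrived before demand $i$, and that $e\ge s_i$. Then the load of $S$ on $e$ is exactly $\rho(S^e)$.

We set to zero the profit of any demand that is infeasible on its own. This does not change $\mathrm{OPT}$. The policy that considers only demand $i$ shows that $\mathbb E[w_i]\le\mathrm{OPT}$, which gives our first fact.

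**Fact 2.1.** $\mathbb E[\sum_i w_i]\le n\cdot\mathrm{OPT}$. □

The *bottleneck* of a demand is the least capacity of an edge that it spans.

**Fact 2.2.** *A feasible set of demands with bottlenecks below $u$ puts load at most $2u$ on every edge $e$.*

**Proof.** Among the edges of capacity below $u$, take the nearest one at or to the left of $e$ and the nearest one at or to the right of $e$, where these exist. Every demand of the set that spans $e$ spans one of them. □

*Class* $q\ge0$ consists of the demands with $(1+\delta)^q\le\rho_i/\rho_{\min}<(1+\delta)^{q+1}$. There are $Q=O(\delta^{-1}\log\Delta)$ classes. We write $S_q$ for the class-$q$ demands of $S$, and put $K:=\delta^{-1}\lceil\log(1/\delta)\rceil$.

**Definition 2.3.** Let $K'\in\{0,K\}$. The *head* of $S$ consists of the $K'$ demands of each class that have the largest $t_i$, or the whole class if it has fewer. Ties favor earlier arrivals. The rest of $S$ is its *tail*. We let $H(e)$ and $F(e)$ be the total requirements of the head and tail demands in $S^e$, so that $\rho(S^e)=H(e)+F(e)$.

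We use $K'=K$ everywhere except in Theorem 4.4. When a demand joins $S$, at most one demand enters the tail and none leaves it. If $|S_q^e|\le K'$, then class $q$ contributes nothing to $F(e)$.

We next describe how positions are stored. Let $h:=\lceil\log m\rceil$. Take the binary tree of dyadic subintervals of $[2^h]$. Below each leaf attach an infinite path, all of whose nodes carry the interval of that leaf. Order the nodes by the right ends of their intervals, with deeper nodes first among ties. This is a total order, and every node precedes its parent.

**Definition 2.4.** A *digest* is a finite set $X$ of nodes that is closed under taking parents. To *insert a token at position $t$* is to add the highest node outside $X$ whose interval contains $t$. We write $X(e)$ for the number of nodes of $X$ whose right end is at least $e$. For a given integer $R$, to *trim* $X$ is to keep only its last $R$ nodes, or all of them if there are fewer.

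**Fact 2.5.**

1. *If $X$ is built from the empty digest by inserting tokens, $T(e)$ of them at positions at least $e$, then $T(e)\le X(e)\le T(e)+h$.*
2. *Trimming yields a digest and changes $X(e)$ to $\min\{R,X(e)\}$. Trimming after every insertion gives the same result as trimming once at the end.*
3. *There are at most $4^{R+1}$ digests with at most $R$ nodes.*

**Proof.** Every token lies in the interval of its node. If a node is counted in $X(e)$ and its token is not counted in $T(e)$, then its interval contains both $e-1$ and $e$. At most $h$ nodes have this property, which proves (1).

The first sentence of (2) follows from the choice of order. For the second, let $X'$ be the trimmed form of $X$, and suppose that a token would add $v$ to $X$ and $v'$ to $X'$. If $v=v'$, the two enlarged digests have the same trimmed form. Otherwise $v'\in X\setminus X'$ and $v$ is a descendant of $v'$. Both nodes then precede all $R$ nodes of $X'$, so both enlarged digests trim to $X'$.

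For (3), list the nodes in preorder and record with two bits which children of each node are present. □

## 3. THREE LEMMAS ABOUT HEADS AND TAILS

The first lemma says that a stream of demands can be thinned online so as to free capacity in proportion to the tail. The second says that a small summary estimates the tail with a comparable error. The third turns the summary into a policy.

**Lemma 3.1.** *Let $K'=K$. There is a randomized online rule that, given any fixed sequence of demands, keeps each one with probability at least $1-72\delta$ and has the following property. At all times, if $O$ is the set presented so far and $S$ is the set kept, then for every edge $e$,*

1. $\rho(S^e)+12\delta F(e)\le\rho(O^e)$, *where $F$ refers to the tail of $S$, and*
2. $\rho(S^e)\le(1-12\delta)\rho(O^e)+2K\rho_{\max}/\delta$.

**Proof.** Let $\gamma:=24\delta$. When a demand $i$ of class $q$ arrives, add it to $O$ and mark it independently with probability $2\gamma$. Keep it if it is unmarked and, for every $e\le t_i$ with $|O_q^e|>K$, at least a $\gamma$ fraction of $O_q^e$ is marked.

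The sets $O_q^e$ are nested as $e$ varies, so there is at most one of each size $r$. By the Chernoff bound, a set of size $r$ has fewer than $\gamma r$ marks with probability at most $\exp(-\gamma r/4)$. Hence $i$ is dropped with probability at most
$$2\gamma+\sum_{r>K}\exp(-\gamma r/4)\le2\gamma+\frac4\gamma\exp(-\gamma K/4)\le3\gamma .$$

The rule maintains
$$|S_q^e|\le\max\{K,(1-\gamma)|O_q^e|\}.$$
Indeed, its test guarantees this whenever the left side grows, and the right side never decreases.

Fix $e$, and call class $q$ *crowded* if $|S_q^e|>K$. A crowded class satisfies
$$\rho(S_q^e)\le(1+\delta)(1-\gamma)\rho(O_q^e)\le(1-12\delta)\rho(O_q^e),$$
and therefore $(1+12\delta)\rho(S_q^e)\le\rho(O_q^e)$. Only crowded classes contribute to $F(e)$, so summing over all classes gives (1). The other classes contribute at most
$$K(1+\delta)\rho_{\max}\sum_{j\ge0}(1+\delta)^{-j}\le2K\rho_{\max}/\delta$$
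to $\rho(S^e)$, which gives (2). □

We now define the summary. Its parameters are $K'$ and two positive integers $a\le C$. Put
$$J:=1+\lceil\log(C/a)\rceil,\qquad R:=18\delta^{-2}\lceil\log(2mnJ/\delta)\rceil .$$
The *scales* are the numbers $W=2^ja$ for $0\le j<J$. Scale $W$ has token size $\tau_W:=2W/R$. Note that $\tau_W\le W$ and $h\tau_W\le\delta W$.

The *summary* of a growing set $S$ has three parts:

- the pairs $(t_i,\rho_i)$ of the head demands, in rank order within each class;
- the largest $t_i$ in the tail, or 0 if the tail is empty;
- a trimmed digest $X_W$ for each scale $W$.

When a demand $i$ enters the tail, we insert tokens at position $t_i$ into each $X_W$. Their number is $\rho_i/\tau_W$, rounded up or down with a fresh coin so that its expectation is $\rho_i/\tau_W$. The distribution of the new summary thus depends only on the old summary and the new demand. By Fact 2.5, the number of summaries is at most
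$$M:=(m+1)(N+1)^{K'Q}\,4^{(R+1)J}. \tag{3.1}$$

The summary determines $H(e)$, and it determines whether $F(e)=0$. If $F(e)=0$, put $\hat F(e):=0$ and $\mathrm{err}(e):=0$. Otherwise put
$$\hat F(e):=\min\{\tau_WX_W(e)+\delta W:\ X_W(e)<R\},\qquad \mathrm{err}(e):=6\delta\max\{F(e),a\},$$
where an empty minimum is $\infty$. The estimate $\hat F(e)$ is a function of the summary.

**Lemma 3.2.** *Fix a trajectory of the chain, and let $S$ be selected by any rule, which may observe all earlier coins. With probability at least $1-\delta/n$, the following hold at all times and for all edges $e$:*

1. $\hat F(e)\ge F(e)$;
2. *if $F(e)\le C$, then $\hat F(e)\le F(e)+\mathrm{err}(e)$.*

**Proof.** Fix $W$ and $e$, and write $\tau=\tau_W$. Let $T$ count the tokens inserted into $X_W$ so far at positions at least $e$. Then $\tau T-F(e)$ is a martingale. Stop it just after the first step at which $F(e)>3W$.

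Its increments have absolute value at most $\tau$. A demand of requirement $\rho$ contributes conditional variance at most $\tau\min\{\rho,\tau\}$. The total conditional variance is therefore at most $\tau(3W+\tau)\le4W\tau$.

Freedman's inequality [13] states that a martingale starting at 0, with increments bounded by $\tau$ and total conditional variance at most $v$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2\tau x/3))$. For $x=\delta W$ this is at most
$$2\exp(-\delta^2R/18)\le\delta/(mnJ).$$
So, with probability at least $1-\delta/n$, all $mJ$ stopped martingales stay within their bounds $\delta W$. Assume that they do. We may also assume $F(e)>0$.

For (1), take any scale with $X_W(e)<R$. Fact 2.5 gives $\tau T\le\tau X_W(e)<2W$. The martingale cannot have stopped, since from that point on we would have $\tau T>(3-\delta)W$. Hence $F(e)\le\tau T+\delta W\le\tau X_W(e)+\delta W$.

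For (2), take the least scale $W\ge F(e)$, so that $W\le2\max\{F(e),a\}$. Then
$$\tau X_W(e)\le\tau T+\tau h\le F(e)+2\delta W<2W .$$
Thus $X_W(e)<R$, and $\hat F(e)\le F(e)+3\delta W\le F(e)+\mathrm{err}(e)$. □

Algorithm 1 computes a policy for a subfamily $\mathcal D$ of the possible demands, under capacities $c'_e\le C$.

---

**Algorithm 1: PLAN**$(\mathcal D,c',K',a,C)$

1. Form a decision process whose state at step $i$ is $\omega_i$ together with the summary of the demands selected so far.
2. Always permit skipping demand $i$. Permit selecting it, for reward $w_i$, if it belongs to $\mathcal D$ and $\rho_i+H(e)+\hat F(e)\le c'_e$ on every edge $e$ that it spans.
3. By backward induction, compute the value $V$ of this process and an optimal strategy.
4. Return $V$ and the following policy. Run the strategy, updating the summary according to its selections. Accept a demand if the strategy selects it and it fits within $c'$ alongside the demands that this policy has already accepted.

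---

Call a randomized online rule *cautious* if it selects only demands of $\mathcal D$ and, whenever it selects a demand $i$, the set $S$ of its earlier selections satisfies
$$\rho_i+\rho(S^e)+\mathrm{err}(e)\le c'_e\qquad\text{for all } e\in[s_i,t_i]. \tag{3.2}$$
This condition does not involve the tokens. Let $\bar w(\mathcal D)$ be the expected total profit of the arriving demands that belong to $\mathcal D$.

**Lemma 3.3.** *The policy returned by PLAN always respects $c'$, and its expected profit is at least $V-(\delta/n)\bar w(\mathcal D)$. If some cautious rule has expected profit $P$, then $V\ge P-(\delta/n)\bar w(\mathcal D)$.*

**Proof.** Line 4 enforces feasibility. Condition on the trajectory and apply Lemma 3.2 to the optimal strategy. When conclusion (1) holds, every selected demand fits and is accepted. Otherwise we lose at most the total profit of the arriving demands in $\mathcal D$, and this happens with conditional probability at most $\delta/n$. Averaging over trajectories proves the first claim.

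For the second, consider the strategy that simulates the cautious rule with independent randomness and copies each selection if it is permitted. Condition (3.2) implies $F(e)\le C$ on the relevant edges. So, when conclusion (2) of Lemma 3.2 holds, induction on the steps shows that every selection is permitted. The same averaging shows that this strategy earns at least $P-(\delta/n)\bar w(\mathcal D)$. In a finite Markov decision process, no randomized or history-dependent strategy earns more than the backward induction value $V$. □

## 4. THE FINAL ALGORITHM

The cost of PLAN depends on the number of scales, which could be large if the capacities vary widely. We therefore group the demands by bottleneck and leave a gap between consecutive groups. In every group but the lowest, the demands are tiny compared with their bottlenecks. Such a group can give up a small fraction of each capacity, and that is enough to hold all the groups below it.

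---

**Algorithm 2: ONLINE-LINE-UFP**

1. Set $B:=3K\rho_{\max}/\delta^2$.
2. For each offset $z\in\{0,\dots,1/\delta-1\}$:
   - For $g\ge0$, set $u_g:=B\delta^{-z-g/\delta}$. Set $l_0:=1$, and $l_g:=u_{g-1}/\delta$ for $g\ge1$.
   - Let $\mathcal D_g$ be the demands with bottleneck in $[l_g,u_g)$, and let $c^g_e:=\min\{c_e,2u_g\}$.
   - Call PLAN$(\mathcal D_0,\,c^0,\,K,\,\rho_{\min},\,3u_0)$.
   - For each $g\ge1$ with $\mathcal D_g\ne\emptyset$, call PLAN$(\mathcal D_g,\,(1-4\delta)c^g,\,K,\,l_g,\,3u_g)$.
3. Choose the offset for which the sum of the returned values is largest, and call this sum $V^*$.
4. Return $V^*$ and the policy that runs the policies of that offset side by side.

---

We analyze the running time first and the profit second.

**Theorem 4.1.** *Algorithm 2 and the policy that it returns run in time $N^{O(\delta^{-4}\log\Delta)}$.*

**Proof.** There are $O(N/\delta)$ calls to PLAN. The ratio $C/a$ is at most $9K\Delta\,\delta^{-2-1/\delta}$ for $g=0$, and at most $3\delta^{-1/\delta}$ for $g\ge1$. Hence
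$$J=O\big(\log\Delta+\delta^{-1}\log(1/\delta)\big),\qquad R=O\big(\delta^{-2}\log(N/\delta)\big).$$
Also $KQ=O(\delta^{-2}\log(1/\delta)\log\Delta)$. By (3.1), $M=N^{O(\delta^{-4}\log\Delta)}$.

An update of a summary has at most $2^J$ outcomes. A selected demand has requirement at most $C$, so it creates at most $R2^J$ tokens per scale. All probabilities and values are rationals whose length is polynomial in $N$ and $1/\delta$. Thus each call takes time polynomial in $N$ and $M$. □

**Theorem 4.2.** *The returned policy is always feasible and has expected profit at least $(1-75\delta)\mathrm{OPT}$. Moreover, $(1-74\delta)\mathrm{OPT}\le V^*\le(1+\delta)\mathrm{OPT}$.*

**Proof.** Consider a loaded edge $e$, and let $g$ be the highest group with an accepted demand spanning $e$. If $g=0$, the load is at most $c_e$. If $g\ge1$, then $c_e\ge l_g$, and the lower groups contribute at most
$$\sum_{g'<g}2u_{g'}\le4u_{g-1}=4\delta l_g\le4\delta c_e. \tag{4.1}$$
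Group $g$ contributes at most $(1-4\delta)c_e$, so the policy is feasible.

By Lemma 3.3 and Fact 2.1, the policy earns at least $V^*-\delta\,\mathrm{OPT}$. In particular, $V^*\le(1+\delta)\mathrm{OPT}$. It remains to bound $V^*$ from below.

Fix a deterministic optimal policy. An offset omits the demands with bottlenecks in $\bigcup_g[u_g,u_g/\delta)$, and these sets are disjoint for different offsets. So for some offset, the omitted demands contribute at most $\delta\,\mathrm{OPT}$ to the optimal policy. Fix this offset.

For each $g$, define a rule as follows. Simulate the optimal policy, and feed the demands of $\mathcal D_g$ that it accepts to the rule of Lemma 3.1. We claim that this rule is cautious for the corresponding call to PLAN.

Suppose that it keeps demand $i$. Let $O$ and $S$ be the sets fed and kept before $i$, and let $e\in[s_i,t_i]$. By the feasibility of the optimal policy and Fact 2.2,
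$$\rho_i+\rho(O^e)\le c_e^g. \tag{4.2}$$

If $g=0$, then $a=\rho_{\min}$, so $F(e)>0$ implies $F(e)\ge a$. Hence $\mathrm{err}(e)=6\delta F(e)$, and (3.2) follows from Lemma 3.1(1) and (4.2).

If $g\ge1$, then $c_e^g\ge l_g=a\ge B$ and $F(e)\le c^g_e$. Hence $\mathrm{err}(e)\le6\delta c_e^g$, and Lemma 3.1(2) gives
$$\rho_i+\rho(S^e)+\mathrm{err}(e)\le(1-6\delta)c_e^g+3K\rho_{\max}/\delta=(1-6\delta)c^g_e+\delta B\le(1-5\delta)c_e^g .$$
This proves the claim.

Once the trajectory is fixed, so is the sequence fed to each rule. By Lemma 3.1, the rules together earn at least $(1-72\delta)(1-\delta)\mathrm{OPT}$. Lemma 3.3 and Fact 2.1 now give $V^*\ge(1-74\delta)\mathrm{OPT}$. □

**Theorem 4.3 (First Part of the Main Theorem).** *An estimate of $\mathrm{OPT}$ within $1\pm\varepsilon$ and a randomized $(1-\varepsilon)$-optimal policy can be computed in time $N^{O(\varepsilon^{-4}\log\Delta)}$.*

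**Proof.** Apply Theorems 4.1 and 4.2 with $1/\delta=\lceil100/\varepsilon\rceil$. □

If a little extra capacity is available, the head can be dispensed with.

**Theorem 4.4.** *For arbitrary requirements, one can compute in time $N^{O(\varepsilon^{-4})}$ a randomized policy that respects the capacities $(1+\varepsilon)c_e$ and earns at least $(1-\varepsilon)\mathrm{OPT}$ in expectation. Here $\mathrm{OPT}$ refers to the original capacities.*

**Proof.** Take $\delta$ as above. Run Algorithm 2 with $B=1$, calling PLAN$(\mathcal D_g,(1+6\delta)c^g,0,l_g,3u_g)$ for every nonempty group, including $g=0$. Now $K'=0$ and $C/a\le3\delta^{-1/\delta}$ in every call, so $M=N^{O(\delta^{-4})}$.

The optimal policy restricted to $\mathcal D_g$ is itself cautious, by (4.2) and the bound $\mathrm{err}(e)\le6\delta c_e^g$. As before, the returned policy therefore earns at least $(1-3\delta)\mathrm{OPT}$. By (4.1), its load on $e$ is at most $(1+6\delta)(1+4\delta)c_e\le(1+\varepsilon)c_e$. □

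## 5. LOWER BOUNDS

A pile can store separate information at each scale, and later demands can read that information. We begin with a simple example, which uses correlated arrivals and exponentially large requirements.

**Proposition 5.1.** *With unrestricted requirements, stochastic online UFP is APX-hard even when all capacities are equal.*

**Proof.** Let $([k],E)$ be a cubic graph with independence number $\alpha$. Take $k$ edges of capacity $2^{k+1}$. First, for each vertex $v$, offer a *wire* on the edges $1,\dots,k+1-v$, with requirement $2^v$ and profit 1. All the wires fit together.

Then draw a uniform element of $E$ and offer, in left-to-right order, the *probes* of its two ends. Probe $v$ spans $k+1-v,\dots,k$, has requirement $2^{k+1}-2^v+1$, and has profit $|E|$. At most one probe fits, and probe $v$ fits with the wires exactly when wire $v$ was rejected.

Accepting the wires of a set $I$ therefore yields $|I|+|E|-|E(I)|$, where $E(I)$ is the set of graph edges inside $I$. Thus $\mathrm{OPT}=|E|+\alpha$. Since $|E|\le6\alpha$, the claim follows from the APX-hardness of independent set in cubic graphs [2]. □

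To match Theorem 4.3 we must store $\Theta(\log N)$ bits per scale instead of one. We also want only one random demand. Call a 3-CNF formula *$\eta$-unsatisfiable* if every assignment falsifies at least an $\eta$ fraction of its clauses.

**Lemma 5.2.** *Given a 3-CNF formula with $\mu$ clauses and an integer $k\in[\mu]$, let $A:=8^{\lceil\mu/k\rceil}$. In time $\mathrm{poly}(\mu,A)$ one can either certify that the formula is unsatisfiable, or construct an instance with one random demand such that:*

1. *$A\le N\le\mathrm{poly}(\mu,A)$ and $L\le2^{O(k)}\mathrm{poly}(A)$;*
2. *every feasible set has profit at most 37;*
3. *if the formula is satisfiable, then $\mathrm{OPT}=37$;*
4. *if the formula is $\eta$-unsatisfiable, then $\mathrm{OPT}\le37-\eta/6$.*

We first derive the theorem. ETH is equivalent to the statement that 3-SAT with $\mu$ clauses needs time $2^{\Omega(\mu)}$ [18]. Gap-ETH [12, 22] asserts the same, for some $\eta>0$, about distinguishing satisfiable from $\eta$-unsatisfiable formulas. Dinur's PCP theorem [11] reduces 3-SAT with $\nu$ clauses to this gap problem in polynomial time, with a constant $\eta$ and $\mu=\nu\,\mathrm{polylog}(\nu)$.

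**Theorem 5.3 (Second Part of the Main Theorem).** *For some $\varepsilon_0>0$, estimating $\mathrm{OPT}$ within $1\pm\varepsilon_0$ on instances with one random demand is NP-hard. Under Gap-ETH, for each constant $\kappa\ge1$, it is impossible in time $2^{o(\log^{\kappa+1}N)}$ on such instances with $\log L=O(\log^\kappa N)$. Under ETH, it is impossible in polynomial time even for $\kappa=1$.*

**Proof.** Let $\eta$ be small enough for the statements above, and put $\varepsilon_0:=\eta/500$. An estimate within $1\pm\varepsilon_0$ separates cases (3) and (4) of Lemma 5.2. With $k=\mu$ the reduction takes polynomial time, which gives NP-hardness.

With $k=\lceil\mu^{\kappa/(\kappa+1)}\rceil$ we have
$$\log N=\Theta(\mu^{1/(\kappa+1)}),\qquad \log L=O(\log^\kappa N).$$
A running time of $2^{o(\log^{\kappa+1}N)}$ is then $2^{o(\mu)}$, contradicting Gap-ETH. For $\kappa=1$, polynomial time is $2^{O(\sqrt\mu)}=2^{o(\nu)}$, contradicting ETH. □

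**Remark.** The same bounds apply to computing and running a $(1-\varepsilon_0)$-optimal policy, under the randomized forms of the hypotheses. Profits lie in $[0,37]$, so a constant number of simulations of the policy separates the two cases.

**Proof of Lemma 5.2.** We first turn the formula into a family of monotone tests, and then build the tests into a line.

*Step 1: Cells and tests.* There are $4k$ *cells*, numbered $1,\dots,4k$. For $r\in[4]$, *bank* $r$ consists of the cells $(4-r)k+1,\dots,(5-r)k$. An assignment gives each cell $v$ a value $x_v\in[A]$. Write $\bar x:=A+1-x$. Cell $v$ has two *registers*, $v^+$ and $v^-$, whose *readings* are $x_v$ and $\bar x_v$.

A *test* names one register from each bank and lists some quadruples in $[A]^4$. It *passes* if the four readings are coordinatewise at most some listed quadruple.

Split the clauses into $k$ blocks of size at most $\lceil\mu/k\rceil$, and the variables into $k$ blocks of size at most $3\lceil\mu/k\rceil$. An element of $[A]$ encodes a truth assignment to the variables occurring in any one block. For a clause block $i$ and a variable block $j$, let $\Gamma_{ij}$ be the set of pairs $(x,y)\in[A]^2$ such that $x$ satisfies all clauses of block $i$ and agrees with $y$ on the common variables. If some $\Gamma_{ij}$ is empty, the formula is unsatisfiable and we stop.

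Give clause block $i$ its own cells $i_1,i_2$ in banks 1 and 2, and variable block $j$ its own cells $j_3,j_4$ in banks 3 and 4. To draw a random test, pick a uniform clause and a uniform variable in it, and let $i$ and $j$ be their blocks. Then pick one of the following with equal probability:

- registers $(i_1^+,i_2^-,j_3^+,j_4^-)$, with list $\{(x,\bar x,y,\bar y):(x,y)\in\Gamma_{ij}\}$;
- registers $(i_1^-,i_2^+,j_3^-,j_4^+)$, with list $\{(\bar x,x,\bar y,y):(x,y)\in\Gamma_{ij}\}$.

A satisfying truth assignment yields cell values that pass every test.

Conversely, the first test passes only if $x_{i_1}\le x\le x_{i_2}$ and $x_{j_3}\le y\le x_{j_4}$ for some $(x,y)\in\Gamma_{ij}$. The second passes only if $x_{i_2}\le x_{i_1}$ and $x_{j_4}\le x_{j_3}$. So if both pass, then $(x_{i_1},x_{j_3})\in\Gamma_{ij}$. Bank 3 defines a truth assignment, and every clause that it falsifies contains a variable for which this membership fails. Hence, if the formula is $\eta$-unsatisfiable, every assignment to the cells fails the random test with probability at least $\eta/6$.

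Let $\pi_v$ be the probability that the test involves cell $v$, so that $\sum_v\pi_v=4$. A *label* is a test together with one quadruple from its list. Number the labels $1,\dots,\Lambda$ so that those of each test $\phi$ form an interval $[\mathrm{lo}_\phi,\mathrm{hi}_\phi]$. We have $\Lambda\le2k^2A^2$.

*Step 2: The writing part.* Let $U:=3^{4k+1}$. The line begins with one gadget for each cell $v=1,\dots,4k$, in this order. The edges of gadget $v$ are
$$\mathrm{up}(1),\dots,\mathrm{up}(A),\ \mathrm{down}(1),\dots,\mathrm{down}(A),\ \mathrm{gate},$$
with the following capacities.

| Edge | Capacity |
|---|---|
| $\mathrm{up}(z)$ | $(A+z)U+3^v-1$ |
| $\mathrm{down}(z)$ | $(A+\bar z)U+2\cdot3^v-1$ |
| gate | $3\cdot3^v-1$ |

Further to the right there will be an edge $\langle f,z\rangle$ for every register $f$ and every $z\in[A]$. For each $z\in[A]$, cell $v$ has three demands.

| Demand | First edge | Last edge | Requirement | Profit |
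|---|---|---|---|---|
| key $z$ | $\mathrm{up}(z)$ | $\mathrm{down}(\bar z)$ | $(A+z)U$ | $2\pi_v$ |
| $v^+$-wire $z$ | just after $\mathrm{up}(z)$ | just before $\langle v^+,z\rangle$ | $3^v$ | $2\pi_v$ |
| $v^-$-wire $z$ | just after $\mathrm{down}(z)$ | just before $\langle v^-,z\rangle$ | $3^v$ | $\pi_v$ |

*Step 3: The reading part.* Let $Z:=\max\{\Lambda,2kA\}$. Each remaining edge has an integer *level* and a *room* less than $U$. Its capacity is $\text{level}\cdot U+\text{room}$, and the room is $U-1$ unless we say otherwise.

There are five sections $r=0,\dots,4$, followed by a final guard edge of level $7Z$. Each section consists of, in order:

- a *guard* edge of level $7Z$;
- $2kA$ *reading* edges, the $p$-th of level $12Z+p$;
- $\Lambda+1$ *junction* edges of level $14Z$;
- a *ramp* of $2\Lambda$ edges, with levels $12Z+2\Lambda,\ 12Z+2\Lambda-1,\dots,12Z+1$.

For $r\ge1$, the reading edges of section $r$ are allotted to the cells $v$ of bank $r$ in decreasing order of $v$. Cell $v$ receives the edges $\langle v^-,1\rangle,\dots,\langle v^-,A\rangle$, with room $2\cdot3^v-1$, followed by $\langle v^+,1\rangle,\dots,\langle v^+,A\rangle$, with room $3^v-1$.

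Let $\ell$ be a label and $r\in[4]$. Let $f$ be the $r$-th register of its test and $y$ the $r$-th entry of its quadruple. Define $p_r(\ell)$ to be the index of $\langle f,y\rangle$ among the reading edges of section $r$. Put $p_0(\ell):=1$.

The remaining demands are *rails*, of profit 2, and *probes*, of profit 1. Each has an integer *size* in $[5Z,7Z]$, and its requirement is $U$ times its size.

- For $0\le r\le4$ and each label $\ell$, there is an *$r$-probe* of size $6Z-\ell+p_r(\ell)$. It runs from reading edge $p_r(\ell)$ to junction edge $\ell$ of section $r$.
- For $1\le r\le5$ and each label $\lambda$, there is an *$r$-rail* of size $6Z+\lambda$. It starts at junction edge $\lambda+1$ of section $r-1$. If $r\le4$, it ends at the ramp edge of level $12Z+2\lambda$ in section $r$. If $r=5$, it ends at the final guard.
- The *0-rail* is the one random demand. For a random test $\phi$, it has size $6Z+\mathrm{lo}_\phi$. It runs from the guard of section 0 to the ramp edge of level $12Z+\mathrm{lo}_\phi+\mathrm{hi}_\phi$ in that section.

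Demands arrive in order of their first edges. Thus all keys and wires are decided before $\phi$ is revealed, and all rails and probes are decided with knowledge of $\phi$. Property (1) is immediate from the construction.

*Step 4: Satisfiable formulas.* Take cell values that pass every test. For each cell $v$, accept key $x_v$, the $v^+$-wire $x_v$ and the $v^-$-wire $\bar x_v$. When $\phi$ is revealed, choose a label $\ell$ of $\phi$ whose quadruple dominates the four readings. Accept the 0-rail and all rails and probes with label $\ell$. The profit is $5\cdot4+6\cdot2+5=37$.

We check feasibility. The accepted wires of the cells below $v$ have total requirement $3^v-3$, and all accepted wires together require less than $U$.

In gadget $v$, the only wires of $v$ on the first and last edges of the key are none and one, respectively, so the capacities of these edges are respected. The edges strictly between them have at least $U$ to spare above the key. The other up and down edges carry only wires. The gate carries $3\cdot3^v-3$.

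In the reading part, a guard carries one rail, and a junction edge carries two rails or one rail and one probe. On a ramp, two rails overlap only on edges whose level is at least their total size. In section 0 this uses $\ell\le\mathrm{hi}_\phi$. On reading edge $p$ of section $r$, the total size is at most $7Z$ if $p<p_r(\ell)$, and at most $12Z+p_r(\ell)$ otherwise. In section 0 this uses $\mathrm{lo}_\phi\le\ell$.

So at least $U-1$ is left for the wires on every edge of the reading part, except on the first edge $\langle f,y\rangle$ of the $r$-probe for $r\in[4]$. Let $f$ belong to cell $v$. At that edge the wires of all higher cells have ended. The wire of $f$ has also ended, because the reading of $f$ is at most $y$. The remaining wires require $2\cdot3^v-3$ if $f=v^-$, and $3^v-3$ if $f=v^+$. In both cases they fit in the room.

*Step 5: Arbitrary feasible sets.* Consider a feasible set and a cell $v$. The edge $\mathrm{up}(A)$ admits at most one key, and the gate admits at most two wires of $v$. Without a key, the cell therefore earns at most $4\pi_v$.

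With key $x$, no wire of $v$ may span $\mathrm{up}(x)$, and at most one may span $\mathrm{down}(\bar x)$. Every $v^+$-wire spans the latter edge, so there is at most one of them. It follows that the cell earns at most $4\pi_v$ unless it has one key and one wire of each sign. In that case it earns $5\pi_v$, we call it *good*, and we let $x_v$ be the value of its key. The same two edges show that
$$\text{in a good cell, the value of each wire is at least the reading of its register.} \tag{5.1}$$

In the reading part, the total size on an edge cannot exceed its level. So a guard admits at most one rail, and a junction edge admits at most two rails and probes in total. All $r$-rails span a common guard. For $r\le4$, all $r$-rails and $r$-probes span the first junction edge of section $r$. Hence, for $r\le4$, they earn at most 3 together, with equality only for one rail and one probe. The 5-rails earn at most 2.

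Thus the reading part earns at most 17. This proves property (2) and, with Step 4, property (3). Moreover, the reading part earns at most 16 unless it has exactly one rail and one probe of every index.

Suppose that it earns 17. Let $\lambda_r$ and $\ell_r$ be the labels of the accepted $r$-rail and $r$-probe, with $\lambda_0:=\mathrm{lo}_\phi$. Each section $r$ gives three inequalities.

- On the first edge of the probe, the total size is $12Z+\lambda_r-\ell_r+p_r(\ell_r)$ and the level is $12Z+p_r(\ell_r)$. Hence $\lambda_r\le\ell_r$.
- The $r$-rail covers the whole junction, so the $r$-probe and the $(r+1)$-rail cannot overlap. Hence $\ell_r\le\lambda_{r+1}$.
- The $(r+1)$-rail spans the last edge of the $r$-rail. Hence $\lambda_{r+1}\le\lambda_r$ if $r\ge1$, and $\lambda_1\le\mathrm{hi}_\phi$ if $r=0$.

It follows that $\lambda_1=\ell_1=\lambda_2=\dots=\ell_4=\lambda_5$, and that this common label belongs to $\phi$.

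For each $r\in[4]$, the rail and the probe now use the whole level of the probe's first edge $\langle f,y\rangle$, so the wires there must fit in its room. Suppose that the cell $v$ of $f$ is good. If the wire of $f$ had value above $y$, it would span this edge. The wires of $v$ would then contribute $2\cdot3^v$ if $f=v^-$, and $3^v$ if $f=v^+$, which exceeds the room. So the value is at most $y$, and by (5.1) so is the reading of $f$. We conclude that *if the reading part earns 17 and all four cells of $\phi$ are good, then $\phi$ passes.*

Finally, fix a deterministic optimal policy. Its good cells and their values do not depend on $\phi$. Give the other cells arbitrary values. The writing part falls short of 20 by at least $\sum_{v\text{ not good}}\pi_v$, which is at least the probability that $\phi$ involves a cell that is not good. The reading part falls short of 17, in expectation, by at least the probability that $\phi$ involves only good cells and fails. Therefore
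$$37-\mathrm{OPT}\ge\Pr[\phi\text{ fails}].$$
By Step 1, this is at least $\eta/6$ for an $\eta$-unsatisfiable formula, which proves property (4). □

## 6. CONCLUDING REMARKS

Under Gap-ETH, and for small fixed $\varepsilon$, we have determined the time needed to approximate the best online policy for UFP on a line with polynomial or quasi-polynomial numbers, up to a constant in the exponent.

Several questions remain. Our bounds do not match when $\Delta$ is unbounded but subpolynomial. The construction in Lemma 5.2 violates the no-bottleneck assumption, and Proposition 5.1 needs exponential requirements. A PTAS may therefore still exist for uniform capacities and polynomial requirements. Finally, we do not know whether a constant ratio is achievable in polynomial time on all instances without extra capacity.
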